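# $H^2$ Optimal Coordination of Many Homogeneous Agents Subject to a Limited Bit Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—When identical stable agents must keep the weighted sum of their inputs at zero, the $H^2$ optimal controller coordinates them through one broadcast average, whose dimension does not depend on the number $\nu$ of agents. We ask how many bits this broadcast needs. We assume independent white disturbances, weights of comparable size, and a noiseless channel with fixed transmission times, and we allow all causal strategies, linear or not. At a bit rate $R$ proportional to $\log\nu$, the optimal cost per agent converges to the value of a single-agent $H^2$ problem with rank constraints, in which each unit of rank consumes $\frac12\log_2\nu$ bits. For first-order agents the limit is the cost of a controller whose sampling period and delay both equal $(\log_2\nu)/(2R)$. With periodic packets, the performance of unquantized sampled-data coordination is recovered in the limit if and only if the packet length exceeds $\frac d2\log_2\nu$ by a margin that tends to infinity, where $d$ is the rank of an observability Gramian. For first-order agents and shorter packets, the limiting cost is an explicit staircase function.

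## I. INTRODUCTION

In many large systems the agents interact only by sharing a resource. A turbine in a wind farm may adjust its power to relieve its own mechanical loads, provided that the other turbines make up the difference. Controllers that coordinate such agents through an aggregate signal are attractive because neither their design nor their messages appear to grow with the population.

Madjidian and Mirkin [1] proved that a controller of this kind is optimal for identical agents with a hard constraint on their average input. Each agent applies local feedback and corrects it by a broadcast average. Madjidian, Mirkin, and Rantzer [2] extended this diagonal-plus-rank-one law to delayed and to sampled communication, both of which they proposed as models of a limited network. In these works, and in later work on delays such as [3], messages are real vectors. The limitations in [2] must form a linear subspace, which excludes quantization. It is therefore natural to ask how many bits the rank-one term needs, and whether delay and sampling are what a bit budget actually produces.

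Several lines of research are related. For a single feedback loop, the tradeoff between data rate and quadratic cost is bounded through causal rate-distortion theory [4], [5]. Cummings et al. [6] introduced the model of a fully informed coordinator who broadcasts to privately informed agents. For static worst-case matching with $k$ goods, they proved an $\Omega(k)$ lower bound and an $O(k\log\nu)$ upper bound on the number of bits. Aspeel et al. [7] showed that the rank of a linear finite-horizon controller is the number of real-valued messages needed to implement it, and left quantization for future work. Rounding to a common lattice so as to preserve a sum is familiar from quantized consensus [8], and $O(\log\nu)$-bit values are known to suffice for accurate averaging [9]. To our knowledge, no matching converse is available for the coordination problem of [1], [2].

In this paper we determine the rate-cost tradeoff of that problem for large populations of stable agents with comparable weights (Section II). In Section III we reduce it to a rank-constrained problem for one agent, at an exchange rate of $\frac12\log_2\nu$ bits per real number. The upper bound uses a quantized diagonal-plus-rank-one law. The main result is the lower bound, which shows that no causal strategy obtains a better exchange rate. It rests on anti-concentration of sums of independent vectors, in the tradition of Esseen [10] and Halász [11]. Section IV treats a constant bit rate (§IV-A) and periodic packets (§IV-B). It gives closed-form limits for first-order agents and, for agents of any order, the packet length needed to recover the sampled-data performance of [2]. Section V contains an example and Section VI concludes.

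*Notation:* $M'$ is the transpose of $M$, $|M|$ its Frobenius norm, $\|M\|$ its spectral norm, and $\sigma_p(M)$ its $p$th largest singular value (zero if there is none). The $L^2$ norm of a kernel $Q$ is $\|Q\|_2$, and $a^+:=\max\{a,0\}$. The interval $(a,b)$ is empty if $a\ge b$, and a point counts as a compact interval.

## II. PROBLEM FORMULATION

Consider $\nu$ agents
$$dx_i=(Ax_i+B_uu_i)\,dt+B_w\,dw_i,\qquad z_i=C_zx_i+D_{zu}u_i,\qquad x_i(0)=0,\tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and the $w_i$ are independent standard Wiener processes in $\mathbb R^q$. Given weights $\mu_i$, write $\bar u:=\sum_i\mu_iu_i$, and likewise for other signals. The coordination requirement is
$$\mathbb E\int_0^T|\bar u|^2dt\le\epsilon_\nu^2T\qquad\text{for all }T>0,\tag{2}$$
where $\epsilon_\nu\ge0$ and $\epsilon_\nu\to0$. The choice $\epsilon_\nu=0$ is the hard constraint of [1], [2].

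A coordinator broadcasts bits at prescribed times, and several bits may share a time. Let $N_\nu(I)$ be the number of bits sent during $I\subset(0,\infty)$, which is finite for bounded $I$. A *strategy* consists of measurable rules of the following kind:

- a bit sent at time $t$ is a function of all disturbances on $[0,t]$;
- $u_i(t)$ is a function of $t$, of $w_i$ on $[0,t]$, and of the bits sent up to time $t$.

All rules may also use a shared random seed, independent of the disturbances. A strategy is *admissible* if (2) holds, $\sup_t\mathbb E|x_i(t)|^2<\infty$, and $u_i$ has finite expected energy on bounded intervals. We study
$$J_\nu:=\inf_{\text{admissible}}\ \limsup_{T\to\infty}\frac1{\nu T}\sum_{i=1}^\nu\mathbb E\int_0^T|z_i|^2dt .\tag{3}$$
For linear time-invariant controllers, the cost in (3) is the squared $H^2$ norm per agent.

*Remark 2.1:* Under $\mathcal A_2$ below, an agent can recover $w_i$ from $x_i$ and $u_i$, so this is a state-feedback problem. Giving the coordinator full information only strengthens the lower bounds. In our constructions it merely adds up integers reported by the agents. ▽

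## III. ABSTRACT SOLUTION

We assume throughout that

$\mathcal A_1$: $A$ is Hurwitz,

$\mathcal A_2$: $B_w$ has full column rank and $(A,B_w)$ is controllable,

$\mathcal A_3$: $\sum_i\mu_i^2=1$ and $1/\kappa\le\sqrt\nu\,|\mu_i|\le\kappa$, with $\kappa$ independent of $\nu$,

$\mathcal A_4$: $D_{zu}'D_{zu}=I$ and $\begin{bmatrix}A-j\omega I&B_u\\C_z&D_{zu}\end{bmatrix}$ has full column rank for all real $\omega$.

Let $X$ be the stabilizing solution of
$$A'X+XA+C_z'C_z-F'F=0,\qquad F:=-(B_u'X+D_{zu}'C_z),$$
and let $\bar X$ solve $A'\bar X+\bar XA+C_z'C_z=0$. The cost of an unconstrained agent is $\gamma_{\rm opt}^2=\operatorname{tr}(B_w'XB_w)$, and the cost of $u_i=0$ is $\gamma_0^2=\operatorname{tr}(B_w'\bar XB_w)$. The matrix $W:=\bar X-X$ is the observability Gramian of $(F,A)$. We set $d:=\operatorname{rank}W$ and exclude the trivial case $d=0$. With $g(t):=Fe^{At}B_w$, define
$$\Gamma(t):=\int_t^\infty|g(\tau)|^2d\tau=\operatorname{tr}(B_w'e^{A't}We^{At}B_w).$$
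Then $\Gamma(0)=\gamma_0^2-\gamma_{\rm opt}^2$. Because $g$ is analytic and nonzero, $\Gamma$ is positive and strictly decreasing.

The unit in which bits will be counted is
$$L_\nu:=-\log_2(\epsilon_\nu+\nu^{-1/2}),\tag{4}$$
which equals $\frac12\log_2\nu$ under the hard constraint.

We now define the single-agent problem. Let $\beta$ be a locally finite $h$-periodic measure on $\mathbb R$, which describes how many real numbers may be sent during each interval. Let $T$ be a multiple of $h$. For an $m\times q$ kernel $Q(t,s)\in L^2((0,T)^2)$, denote by $Q[a,b]$ the operator that it induces from $L^2(a,T)$ to $L^2(0,b)$. This is the effect of disturbances after $a$ on actions before $b$. Let $\mathcal Q_T(\beta)$ be the set of kernels with
$$\operatorname{rank}Q[a,b]\le\beta((a,b))\qquad\text{for all }a,b\in[0,T].\tag{5}$$
The cases $a=b$ enforce causality. With $G(t,s):=g(t-s)1_{\{s<t\}}$, put
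$$e_T(\beta):=\inf_{Q\in\mathcal Q_T(\beta)}\|G-Q\|_2^2,\qquad\gamma^2(\beta):=\gamma_{\rm opt}^2+\lim_{T\to\infty}\frac{e_T(\beta)}T .$$

Restricting kernels to diagonal blocks shows that $e_T$ is superadditive in $T$, so the limit exists and is a supremum. Repeating a kernel block-diagonally preserves (5), and the neglected part of $G$ costs at most $c_0:=\int_0^\infty\Gamma\,dt$ per block. Hence
$$\frac{e_T(\beta)}T\le\gamma^2(\beta)-\gamma_{\rm opt}^2\le\frac{e_T(\beta)+c_0}T .\tag{6}$$

The main result is the following theorem, which is proved in §III-A to §III-D.

*Theorem 3.1:* Let $\mathcal A_{1\text{-}4}$ hold and $\epsilon_\nu\to0$.

(a) If every bounded open interval $I\subset(0,\infty)$ satisfies
$$\limsup_{\nu\to\infty}\ \sup_{j\ge0}\frac{N_\nu(I+jh)}{L_\nu}\le\beta(I),$$
then $\liminf_\nu J_\nu\ge\gamma^2(\beta)$.

(b) If every compact interval $I\subset(0,\infty)$ with $\beta(I)>0$ satisfies
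$$\inf_{j\ge0}N_\nu(I+jh)-\beta(I)L_\nu\to\infty,$$
then $\limsup_\nu J_\nu\le\gamma^2(\beta)$. This bound is approached by the quantized diagonal-plus-rank-one laws (11).

Both statements also hold along subsequences of $\nu$. ▽

Two consequences deserve mention. First, the ranks in (5) are integers, so a fixed fraction of $L_\nu$ bits supports no response at all, even though it can describe an average with an error that tends to zero. Second, by (4), a tolerance of order $\nu^{-1/2}$ saves nothing to first order. With equal weights, this tolerance allows $\sum_iu_i$ to be as large as the input of one agent.

### A. Preliminary reductions

Let $\xi_i$ be the solution of (1) with $u_i=0$, and define
$$y_i(t):=F\xi_i(t)=\int_0^tg(t-s)\,dw_i(s),\qquad v_i:=u_i-F(x_i-\xi_i).$$
The map $u_i\mapsto v_i$ is the causal system $I-F(sI-A)^{-1}B_u$. It is stable and has a stable causal inverse, because $A$ and $A+B_uF$ are Hurwitz. We may therefore design $v_i$ instead of $u_i$, with the same information. Since $u_i-Fx_i=v_i-y_i$, completion of squares shows that the cost of an admissible strategy is
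$$\gamma_{\rm opt}^2+\limsup_{T\to\infty}\frac1{\nu T}\sum_i\mathbb E\int_0^T|v_i-y_i|^2dt .\tag{7}$$
All agents use the same map, so for some $K_1$ independent of $\nu$ and $T$,
$$K_1^{-1}\int_0^T|\bar u|^2dt\le\int_0^T|\bar v|^2dt\le K_1\int_0^T|\bar u|^2dt .\tag{8}$$

The next lemma turns (5) into a transmission schedule. It refines the causal factorization of [7], in which each message occupies a single instant.

*Lemma 3.2:* $Q\in\mathcal Q_T(\beta)$ if and only if $Q$ is a finite sum
$$Q(t,s)=\sum_l\psi_l(t)\varphi_l(s)',\qquad\varphi_l=0\text{ on }(a_l,T),\quad\psi_l=0\text{ on }(0,b_l),\tag{9}$$
whose *windows* $[a_l,b_l]\subset(0,T)$, $a_l\le b_l$, satisfy
$$\#\{l:[a_l,b_l]\subset I\}\le\beta(I)\qquad\text{for all compact intervals }I.\tag{10}$$

*Proof:* Given (9), only the terms with windows in $(a,b)$ contribute to $Q[a,b]$. Applying (10) to the hull of these windows gives (5).

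Conversely, (5) implies that $Q$ has finite rank $\rho$. Factor $Q=\Psi\Phi$ through $\mathbb R^\rho$, with $\Phi$ onto and $\Psi$ injective. The subspaces
$$U_a:=\Phi L^2(a,T),\qquad V_b:=\{c:\Psi c=0\text{ on }(0,b)\}$$
form two decreasing chains. By the Bruhat decomposition, $\mathbb R^\rho$ has a basis $\{c_l\}$ such that every member of either chain is spanned by basis vectors. Let $\psi_l:=\Psi c_l$, let $\varphi_l$ represent the $l$th coordinate of $\Phi$, and set
$$a_l:=\sup\{a:c_l\in U_a\},\qquad b_l:=\sup\{b:c_l\in V_b\}.$$
Then (9) holds. Since $\varphi_l$ and $\psi_l$ are nonzero, $a_l>0$ and $b_l<T$. Moreover,
$$\operatorname{rank}Q[a,b]=\dim U_a-\dim(U_a\cap V_b)\ge\#\{l:a<a_l,\ b_l<b\}.$$
Taking $a=b$ shows that $a_l\le b_l$. Shrinking $(a,b)$ to the hull of the windows contained in $I$ gives (10). ■

### B. Proof of Theorem 3.1(b)

Fix $T$, a kernel $Q\in\mathcal Q_T(\beta)$ in the form (9) with $\|\varphi_l\|_2=1$, and $\delta\in(0,1)$. The following law is repeated on every block $(jT,(j+1)T)$, with time measured from the start of the block.

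At time $a_l$, agent $i$ knows the standard normal variable $s_{il}:=\int\varphi_l'\,dw_i$. Let $\Delta:=\delta/\sqrt\nu$, and let $\hat s_{il}$ be the point of $(\Delta/\mu_i)\mathbb Z$ nearest to $s_{il}$. Then
$$|\hat s_{il}-s_{il}|\le\kappa\delta/2,\qquad\bar s_l:=\sum_i\mu_i\hat s_{il}\in\Delta\mathbb Z .$$
Let $M_\nu:=1+\lfloor\epsilon_\nu\sqrt\nu\rfloor$, and let $\tilde s_l$ be $\bar s_l$ rounded toward zero to a multiple of $M_\nu\Delta$. Thus $|\bar s_l-\tilde s_l|\le\delta\epsilon_\nu$. If $|\bar s_l|\le1/\delta$, the coordinator sends $\tilde s_l$ and we set $\chi_l=1$. Otherwise it sends an overflow symbol and $\chi_l=0$. The agents apply
$$v_i(t)=\sum_l\chi_l\,\psi_l(t)\,(\hat s_{il}-\mu_i\tilde s_l).\tag{11}$$

*The messages fit.* Since $M_\nu\Delta\ge\delta2^{-L_\nu}/2$, a message takes at most $4\delta^{-2}2^{L_\nu}+2$ values. It thus needs at most $L_\nu+K$ bits, where $K$ depends only on $\delta$, and these bits must be sent within its window. The union of any set of windows consists of disjoint compact intervals $I$, drawn from a finite collection. By (10), the messages within such an $I$ need at most $\beta(I)(L_\nu+K)$ bits, and $\beta(I)>0$. For large $\nu$ the channel supplies this many in every block. Hall's marriage theorem then assigns distinct channel bits to all message bits.

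*The strategy is admissible.* We have $\bar v=\sum_l\chi_l\psi_l(\bar s_l-\tilde s_l)$, and all $\psi_l$ vanish near $0$. Hence $\int_0^t|\bar v|^2\le K'\delta^2\epsilon_\nu^2t$ for all $t$, where $K'$ depends only on $Q$ and $T$. By (8), constraint (2) holds for small $\delta$, and it holds with $\bar u\equiv0$ if $\epsilon_\nu=0$. The expected energy of $v_i$ per block is bounded and $A+B_uF$ is Hurwitz, so the states are bounded in mean square.

*The cost.* For fixed $l$, the $\hat s_{il}$ are independent and centered. Therefore $\mathbb E\bar s_l^2\le(1+\kappa\delta/2)^2$ and $\mathbb P(\chi_l=0)=O(\delta^2)$. It follows that
$$\chi_l(\hat s_{il}-\mu_i\tilde s_l)-s_{il}=\chi_l(\hat s_{il}-s_{il})-\chi_l\mu_i\tilde s_l-(1-\chi_l)s_{il}$$
has root mean square $O(\sqrt\delta+\nu^{-1/2})$, uniformly in $i$. The ideal input $\sum_l\psi_ls_{il}$ approximates $y_i$ with expected squared error at most $\|G-Q\|_2^2+c_0$ per block. Letting $\nu\to\infty$ and then $\delta\to0$ in (7) gives
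$$\limsup_\nu J_\nu\le\gamma_{\rm opt}^2+(\|G-Q\|_2^2+c_0)/T .$$
It remains to optimize over $Q$ and let $T\to\infty$. ■

### C. An anti-concentration lemma

If independent agents respond to their disturbances in $p$ directions, their actions are unlikely to balance by accident. The lemma below quantifies this without any moment or regularity assumption on the responses. Its second part is needed only in §IV-B.

*Lemma 3.3:* Let $\mathcal A_3$ hold and $C\ge1$. Let $(f_i,\zeta_i)$, $i=1,\dots,\nu$, be independent pairs of random vectors with $\zeta_i\sim N(0,I)$. Let $\mathcal E$ be the event that
$$\frac1\nu\sum_i|f_i|^2\le C,\qquad\frac1\nu\sum_i|\zeta_i|^4\le C,\qquad\sigma_p\Big(\frac1\nu\sum_if_i\zeta_i'\Big)\ge\frac1C .$$

(i) For all $z$ and all $\varrho\ge\nu^{-1/2}$,
$$\mathbb P\big(\mathcal E,\ |\bar f-z|\le C\varrho\big)\le K\varrho^p,$$
where $K$ depends only on $C$, $\kappa$, and the dimensions.

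(ii) Let $f_i,\zeta_i\in\mathbb R^p$. For every $\alpha>0$ there are $\eta>0$ and $\nu_0$, depending only on $\alpha,C,\kappa,p$, such that for all $z$ and $\nu\ge\nu_0$,
$$\mathbb P\Big(\mathcal E,\ \frac1\nu\sum_i|f_i-\zeta_i|^2\le\eta^2,\ \bar f=z\Big)\le\alpha\nu^{-p/2}.$$

*Proof:* Let $M:=16C^4$, $\chi_i:=1_{\{|f_i|\le M\}}$, and $\tilde f_i:=\chi_if_i$. On $\mathcal E$ we have $\frac1\nu\sum_i(1-\chi_i)\le C/M^2$, and Hölder's inequality gives
$$\Big\|\frac1\nu\sum_i(f_i-\tilde f_i)\zeta_i'\Big\|\le\frac C{\sqrt M}=\frac1{4C}.$$
The averages of $1-\chi_i$, $|\tilde f_i|^2$, and $\tilde f_i\zeta_i'$ have independent, uniformly sub-Gaussian terms. They deviate from their means by a fixed amount only with probability $O(e^{-c\nu})$. So either $\mathbb P(\mathcal E)=O(e^{-c\nu})$, in which case both claims hold, or
$$\frac1\nu\sum_i\pi_i\le\frac{2C}{M^2},\qquad\frac1\nu\sum_it_i^2\le2C,\qquad\sigma_p(\bar Q)\ge\frac1{2C},\tag{12}$$
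where $\pi_i:=\mathbb E(1-\chi_i)$, $t_i^2:=\mathbb E|\tilde f_i|^2$, and $\bar Q:=\frac1\nu\sum_i\mathbb E\tilde f_i\zeta_i'$. Assume (12).

Let $V$ be spanned by the first $p$ left singular vectors of $\bar Q$. For a unit vector $\vartheta\in V$, choose a unit vector $\omega$ with $\vartheta'\bar Q\omega\ge1/(2C)$. Mark independent copies by a star and set $D_i:=\chi_i\chi_i^*\,\vartheta'(f_i-f_i^*)$. Since $\mathbb E\zeta_i=0$, we have $|\mathbb E[\chi_i\omega'\zeta_i]|\le\sqrt{\pi_i}$, so
$$\begin{aligned}\tfrac12\mathbb E[D_i\,\omega'(\zeta_i-\zeta_i^*)]&=(1-\pi_i)\,\mathbb E[\vartheta'\tilde f_i\,\omega'\zeta_i]-\mathbb E[\vartheta'\tilde f_i]\,\mathbb E[\chi_i\omega'\zeta_i]\\&\ge\mathbb E[\vartheta'\tilde f_i\,\omega'\zeta_i]-2t_i\sqrt{\pi_i}.\end{aligned}$$
By (12), the average of the right-hand side is at least $1/(2C)-4C/M\ge1/(4C)$. The Cauchy–Schwarz inequality then yields $\frac1\nu\sum_i\mathbb ED_i^2\ge1/(8C^2)$.

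Let $\phi_i$ and $\phi$ be the characteristic functions of $f_i$ and $\bar f$, and let $c_1:=1/(2M\kappa)$. If $|t|\le c_1\sqrt\nu$, then $|t\mu_iD_i|\le1$, and
$$|\phi_i(t\mu_i\vartheta)|^2=\mathbb E\cos\big(t\mu_i\vartheta'(f_i-f_i^*)\big)\le1-\tfrac13t^2\mu_i^2\,\mathbb ED_i^2 .$$
Multiplying over $i$, we obtain
$$|\phi(\vartheta)|\le e^{-|\vartheta|^2/(48\kappa^2C^2)}\qquad\text{for all }\vartheta\in V\text{ with }|\vartheta|\le c_1\sqrt\nu .\tag{13}$$
Esseen's inequality [10] states that a random vector $S\in\mathbb R^p$ with characteristic function $\phi_S$ satisfies, for every $\Lambda>0$,
$$\sup_z\mathbb P(|S-z|\le1/\Lambda)\le K_p\Lambda^{-p}\int_{|\vartheta|\le\Lambda}|\phi_S(\vartheta)|\,d\vartheta .\tag{14}$$
Applying it to the projection of $\bar f$ on $V$, with $\Lambda=c_1/(C\varrho)$, proves (i).

For (ii), note that $V=\mathbb R^p$, and fix $\lambda\ge2$. By Hoeffding's inequality, either the event in (ii) has probability at most $e^{-2\eta^2\nu}$, or
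$$\frac1\nu\sum_i\mathbb E\min\{1,|f_i-\zeta_i|\}\le2\eta .$$
In the latter case, for $c_1\sqrt\nu\le|\vartheta|\le\lambda\sqrt\nu$, comparison with the Gaussian characteristic function gives
$$\frac1\nu\sum_i|\phi_i(\mu_i\vartheta)|\le e^{-c_1^2/(2\kappa^2)}+2\kappa\lambda\eta=:\rho .$$
Choose $\eta$ so that $\rho<1$. The inequality of arithmetic and geometric means shows that $|\phi(\vartheta)|\le\rho^\nu$ on this annulus. Now (13) and (14), with $\Lambda=\lambda\sqrt\nu$, give
$$\mathbb P(\bar f=z)\le K\lambda^{-p}\nu^{-p/2}+K\rho^\nu,$$
with $K$ independent of $\lambda$. Taking $\lambda$ large proves (ii). ■

### D. Proof of Theorem 3.1(a)

The idea is to regress the actions of the population on its disturbances, and to show that the regression matrix nearly satisfies (5). Fix $T$, an integer $k$, and $\eta>0$. For each $\nu$, take an admissible strategy with cost at most $J_\nu+\eta/T$.

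*Step 1: choice of a block.* For a block $(jT,(j+1)T)$, let
$$Y:=\frac1\nu\sum_i\int|v_i-y_i|^2dt,\qquad Z:=\mathbb E\int|\bar v|^2dt,$$
with integrals over the block. By (2), (7), and (8), some block satisfies
$$\mathbb EY+\frac{\eta Z}{K_1T\epsilon_\nu^2}\le T(J_\nu-\gamma_{\rm opt}^2)+3\eta .\tag{15}$$
If $\epsilon_\nu=0$, then $Z=0$ and the second term is omitted. As $J_\nu\le\gamma_0^2$, this block has $\mathbb EY=O(1)$ and $Z=O(\epsilon_\nu^2)$. From now on, time is measured from its start.

*Step 2: regression.* Divide the block into $2^k$ equal cells, and use the normalized indicators of the cells as an orthonormal system. Let $f_i$ be the vector of coefficients of $v_i$. Let $\zeta_i\sim N(0,I)$ be the vector of normalized increments of $w_i$, and let $G_k$ be the matrix of $G$. The coefficients of $y_i$ are $G_k\zeta_i+n_i$, where $n_i$ is a centered Gaussian vector with bounded covariance, independent of $\zeta_i$. Put
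$$\hat Q:=\frac1\nu\sum_if_i\zeta_i',\qquad\hat\Sigma:=\frac1\nu\sum_i\zeta_i\zeta_i',\qquad r_i:=f_i-G_k\zeta_i-n_i .$$
Then
$$\Big|\hat Q-G_k\hat\Sigma-\frac1\nu\sum_in_i\zeta_i'\Big|^2=\Big|\frac1\nu\sum_ir_i\zeta_i'\Big|^2\le\|\hat\Sigma\|\,\frac1\nu\sum_i|r_i|^2\le\|\hat\Sigma\|\,Y .$$
By the law of large numbers, $\hat Q$ is bounded in probability and
$$Y\ge|\hat Q-G_k|^2-o_{\mathbb P}(1).\tag{16}$$

*Step 3: ranks.* Let $a,b$ be grid points and $p:=\lfloor\beta((a,b))\rfloor+1$. Let $f_i^b$ collect the coefficients in the cells before $b$, and $\zeta_i^a$ the increments in the cells after $a$. The corresponding submatrix of $\hat Q$ is $\hat Q[a,b]=\frac1\nu\sum_if_i^b(\zeta_i^a)'$.

Condition on the seed and on all disturbances up to time $a$. This fixes every bit sent up to and including time $a$. Apart from $w_i$, the vector $f_i^b$ then depends only on the $N$ bits sent during $(a,b)$, where $N\le(\beta((a,b))+o(1))L_\nu$. Replace these bits by any *fixed* string, setting $f_i^b=0$ wherever the rule leaves it undefined. The pairs $(f_i^b,\zeta_i^a)$ become independent across $i$, so Lemma 3.3(i) applies with $\varrho=2^{-L_\nu}$. A union bound over the strings shows that the actual strategy satisfies
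$$\mathbb P\Big(\mathcal E,\ \Big|\sum_i\mu_if_i^b\Big|\le C\,2^{-L_\nu}\Big)\le K2^{N-pL_\nu}\to0 .$$
By Step 1 and Markov's inequality, all conditions in this event except $\sigma_p(\hat Q[a,b])\ge1/C$ hold with probability $1-O(1/C)$, uniformly in $\nu$. Since $C$ is arbitrary, $\sigma_p(\hat Q[a,b])\to0$ in probability.

Let $\mathcal M_k$ be the closed set of matrices that satisfy (5) at all grid points. By compactness, the distance from $\hat Q$ to $\mathcal M_k$ tends to zero in probability. Hence (16) and $Y\ge0$ give
$$\liminf_\nu\mathbb EY\ge e_{T,k}:=\min_{Q\in\mathcal M_k}|G_k-Q|^2 .$$
In view of (15), and since $\eta$ is arbitrary, $\liminf_\nu J_\nu\ge\gamma_{\rm opt}^2+e_{T,k}/T$.

*Step 4: refinement of the grid.* Regard the minimizers $Q_k$ as step kernels. They are bounded in $L^2$, so a subsequence converges weakly to some $Q$, while $G_k\to G$ in norm. A rank bound is the vanishing of determinants $\det[\langle\psi_i,Q\varphi_j\rangle]$, so it passes to weak limits. Thus $Q$ satisfies (5) at dyadic points. Approximating $a$ from above and $b$ from below extends (5) to all points. By weak lower semicontinuity of the norm, $\sup_ke_{T,k}\ge\|G-Q\|_2^2\ge e_T(\beta)$. Letting $T\to\infty$ completes the proof. ■

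## IV. PARTICULAR CASES OF THE CHANNEL

Given a family of windows, call a pair $(s,t)$ *covered* if $[s,t]$ contains one of them. A kernel (9) vanishes at all other pairs, so
$$\|G-Q\|_2^2\ge\|G\|_2^2-\iint_{\text{covered}}|g(t-s)|^2\,ds\,dt,\tag{17}$$
where $\|G\|_2^2/T\to\Gamma(0)$.

Equality is attainable if each window may be used $d$ times. Let $a(t)$ be the latest left endpoint among the windows completed by time $t$. The restriction of $G$ to the covered pairs is $g(t-s)1_{\{s<a(t)\}}$. If the rows of $\Pi$ form an orthonormal basis of the range of $W$, then
$$g(t-s)=\big(Fe^{A(t-a)}\Pi'\big)\big(\Pi e^{A(a-s)}B_w\big),$$
so this kernel has the form (9) with $d$ terms per window. For a periodic family of windows, its long-run cost is
$$\gamma_0^2-\text{time average of }\Gamma(t-a(t)).\tag{18}$$
The quantity $t-a(t)$ is the age of information in the sense of [12].

### A. Constant bit rate

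Suppose that one bit is sent at each positive multiple of $1/R_\nu$. Define
$$\gamma_{\rm sd}^2(h):=\gamma_0^2-\frac1h\int_h^{2h}\Gamma(t)\,dt .$$
By (18), this is the cost obtained when the state is sampled with period $h$ and delivered with delay $h$.

*Theorem 4.1:* Let $\mathcal A_{1\text{-}4}$ hold, $\epsilon_\nu\to0$, and $L_\nu/R_\nu\to h\in(0,\infty)$. Let $\beta$ be Lebesgue measure divided by $h$. Then $J_\nu\to\gamma^2(\beta)$, and
$$\gamma_{\rm sd}^2(h)\le\gamma^2(\beta)\le\gamma_{\rm sd}^2(dh).$$
In particular, the limit is $\gamma_{\rm sd}^2(h)$ if $d=1$. Moreover, for an arbitrary sequence of rates, $J_\nu\to\gamma_0^2$ if and only if $R_\nu/L_\nu\to0$, and $J_\nu\to\gamma_{\rm opt}^2$ if and only if $R_\nu/L_\nu\to\infty$. ▽

*Proof:* Theorem 3.1(a) applies to $\beta$, and (b) applies to $\theta\beta$ for every $\theta<1$. If $Q\in\mathcal Q_T(\beta)$, then $Q(\theta t,\theta s)$ belongs to $\mathcal Q_T(\theta\beta)$ and tends to $Q$ in $L^2$ as $\theta\uparrow1$. Together with (6), this gives $\gamma^2(\theta\beta)\to\gamma^2(\beta)$, which proves convergence.

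By (10), there are at most $T/h$ windows, each of length at least $h$. For a fixed lag $\tau$, one window covers $(t-\tau,t)$ for a set of $t$ of measure at most $(\tau-h)^+$. The integral in (17) is therefore at most
$$T\int_0^\infty|g(\tau)|^2\min\{1,(\tau/h-1)^+\}\,d\tau=\frac Th\int_h^{2h}\Gamma(t)\,dt .$$
This is the lower bound. For the upper bound, use $d$ copies of each window $[jdh,(j+1)dh]$. They satisfy (10), and (18) equals $\gamma_{\rm sd}^2(dh)$.

The last claims follow by applying Theorem 3.1(a) and (b) along subsequences. Indeed, $\gamma_{\rm opt}^2\le J_\nu\le\gamma_0^2$, and $\gamma_{\rm sd}^2(h)$ increases strictly from $\gamma_{\rm opt}^2$ to $\gamma_0^2$ as $h$ ranges over $(0,\infty)$. ■

*Remark 4.1:* For $d=1$ and $\epsilon_\nu=0$, the law being quantized is
$$u_i(t)=F\hat x_i(t)-\mu_iFe^{A(t-jh)}\bar x(jh),\qquad(j+1)h\le t<(j+2)h,$$
where $\hat x_i(t)$ is the prediction of $x_i(t)$ from $x_i(jh)$ and the agent's own inputs. This combines the delayed and sampled-data laws of [2]. There, delay and sampling are modeling assumptions. Here they emerge as the asymptotically optimal use of the channel, with $h\sim(\log_2\nu)/(2R_\nu)$. ▽

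### B. Periodic packets

Suppose now that $P_\nu$ bits are sent at each of the instants $h,2h,\dots$. Let $\beta_r$ place mass $r>0$ at every multiple of $h$. Define the integers
$$k:=\lceil1/r\rceil-1,\qquad c:=\Big\lfloor\frac r{1-kr}\Big\rfloor\ge1,$$
so that
$$\frac c{ck+1}\le r<\frac{c+1}{(c+1)k+1},\tag{19}$$
and let
$$\gamma_{\rm p}^2(r):=\gamma_0^2-\frac1{(ck+1)h}\left(c\int_{kh}^{2kh}\Gamma(t)\,dt+\int_{2kh}^{(2k+1)h}\Gamma(t)\,dt\right).$$

*Theorem 4.2:* Let $\mathcal A_{1\text{-}4}$ hold, $\epsilon_\nu\to0$, $P_\nu/L_\nu\to r\in(0,\infty)$, and $P_\nu-rL_\nu\to\infty$. Then $J_\nu\to\gamma^2(\beta_r)$, and
$$\gamma_{\rm p}^2(r)\le\gamma^2(\beta_r)\le\gamma_{\rm p}^2(r/d).$$
In particular, the limit is $\gamma_{\rm p}^2(r)$ if $d=1$. ▽

*Proof:* Convergence is immediate from Theorem 3.1.

Consider the schedule with period $(ck+1)h$ and windows $[ikh,(i+1)kh]$, $i=0,\dots,c-1$. Any $i\le c$ consecutive windows of one period span $ik+1$ instants, and $i\le r(ik+1)$ by (19). Different periods use different instants. Hence (10) holds. The gaps between successive left endpoints are $kh$, which occurs $c-1$ times per period, and $(k+1)h$, which occurs once. So (18) equals $\gamma_{\rm p}^2(r)$. Taking $d$ copies of the schedule for $r/d$ proves the upper bound.

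For the lower bound, call a set of consecutive instants a *run*, and let $T=Nh$. Shrink each window to the hull of the instants in it, which preserves (9) and (10). Whether $(s,t)$ is covered now depends only on the run in $[s,t]$. The integral in (17) is thus at most a sum, over the runs that contain a window, of nonnegative weights that depend only on the length of the run. These weights are summable over the lengths. It therefore suffices to show that the schedule above maximizes, for every length, the asymptotic proportion of runs that contain a window.

By (10), no run of at most $k$ instants contains a window. For runs of $k+j$ instants, the schedule achieves the proportion $jc/(ck+1)$ if $1\le j\le k$, and $1$ if $j>k$. So only $1\le j\le k$ needs an argument.

Let window $l$ of an arbitrary feasible family have $k+1+i_l$ instants, where $i_l\ge0$. It lies in $(ck+1-i_l)^+$ runs of $(c+1)k+1$ instants. By (10) and (19), each such run contains at most $c$ windows. Therefore
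$$\sum_l(ck+1-i_l)^+\le cN+O(1).$$
Window $l$ also lies in $(j-i_l)^+$ runs of $k+j$ instants, and
$$(j-i_l)^+\le\frac j{ck+1}\,(ck+1-i_l)^+ .$$
Summing over $l$, at most $jcN/(ck+1)+O(1)$ of these runs contain a window, as required. ■

For $d=1$, the limiting cost thus depends only on the largest number of the form $1/(k+1/c)$ that does not exceed $r$. Between these values, additional bits are of no use.

For $r\ge1$, the function $\gamma_{\rm p}^2(r)$ equals
$$\gamma_\alpha^2:=\gamma_0^2-\frac1h\int_0^h\Gamma(t)\,dt,$$
which is the cost of unquantized sampling with the optimal hold [2, Remark 4.2]. The last theorem gives the packet length needed to reach it, for agents of any order.

*Theorem 4.3:* Let $\mathcal A_{1\text{-}4}$ hold and $\epsilon_\nu=0$. Then $J_\nu\ge\gamma_\alpha^2$ for every $\nu$, and
$$J_\nu\to\gamma_\alpha^2\quad\Longleftrightarrow\quad P_\nu-\tfrac d2\log_2\nu\to+\infty .$$
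▽

*Proof:* Let $t\in(jh,(j+1)h)$, and condition on the seed and the disturbances up to time $jh$. The $v_i(t)$ are then independent and, for almost every $t$, have weighted sum zero. Each of them must therefore be constant. This is a nonlinear counterpart of [2, Lemma 3.2]. With $\hat y_i(t):=Fe^{A(t-jh)}\xi_i(jh)$, it follows that
$$\mathbb E|v_i(t)-y_i(t)|^2=\Gamma(0)-\Gamma(t-jh)+\mathbb E|v_i(t)-\hat y_i(t)|^2 .\tag{20}$$
Hence $J_\nu\ge\gamma_\alpha^2$. Sufficiency now follows from Theorem 3.1(b), because $\gamma^2(\beta_d)\le\gamma_{\rm p}^2(1)=\gamma_\alpha^2$.

For necessity, suppose that $J_\nu\to\gamma_\alpha^2$ and that $2^{P_\nu}\le K_0\nu^{d/2}$ along a subsequence. By (20), we can choose strategies and indices $j=j(\nu)\ge1$ with
$$\frac1\nu\sum_i\mathbb E\int_{jh}^{(j+1)h}|v_i-\hat y_i|^2dt\to0 .$$
The functions $\tau\mapsto Fe^{A\tau}x$ on $(0,h)$ form a space of dimension $d$. In an orthonormal basis of this space, $\hat y_i$ has coordinates $H\xi_i(jh)$, where $H$ has full row rank.

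Condition on the seed and the disturbances up to time $(j-1)h$. Then $H\xi_i(jh)=m_i+\Sigma^{1/2}\zeta_i$, where the $m_i$ are fixed and the $\zeta_i$ are independent and standard normal. The matrix $\Sigma$ does not depend on $j$ or $\nu$, and it is positive definite by $\mathcal A_2$. Write the coordinates of the projection of $v_i$ on the same space as $m_i+\Sigma^{1/2}f_i$. The hard constraint gives $\bar f=z$, where $z:=-\Sigma^{-1/2}\sum_i\mu_im_i$. Also, $\frac1\nu\sum_i|f_i-\zeta_i|^2\to0$ in probability.

Consequently, with $p=d$ and $C=d(d+2)+1$, the event in Lemma 3.3(ii) has probability tending to one for every $\eta>0$. On the other hand, replacing the packet at time $jh$ by a fixed string makes the pairs $(f_i,\zeta_i)$ conditionally independent. A union bound over the strings bounds the same probability by $2^{P_\nu}\alpha\nu^{-d/2}\le K_0\alpha$. Choosing $\alpha<1/K_0$ gives a contradiction. ■

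## V. ILLUSTRATIVE EXAMPLE

Consider storage units with equal weights and dynamics
$$dx_i=(-ax_i+u_i)\,dt+dw_i,\qquad z_i=\begin{bmatrix}x_i&u_i\end{bmatrix}',\qquad a>0.$$
They may exchange energy but must keep $\sum_iu_i=0$. Here $d=1$ and $\Gamma(t)=\Gamma(0)e^{-2at}$. We measure performance by the limiting fraction of the ideal benefit of cooperation that is retained,
$$\mathcal B:=\lim_{\nu\to\infty}\frac{\gamma_0^2-J_\nu}{\gamma_0^2-\gamma_{\rm opt}^2}.$$

At a constant bit rate, Theorem 4.1 gives
$$\mathcal B=\frac{e^{-\theta}(1-e^{-\theta})}{\theta},\qquad\theta:=\lim_{\nu\to\infty}\frac{a\log_2\nu}{R_\nu}.$$
Asymptotically, squaring the number of units requires twice the rate for the same performance. At any fixed rate, the benefit per agent tends to zero.

For packets of about $\frac r2\log_2\nu$ bits sent with period $h=1/(2a)$, Theorem 4.2 gives the following values.

| $r$ | $[\frac13,\frac25)$ | $[\frac12,\frac23)$ | $[\frac23,\frac34)$ | $r\uparrow1$ | $r\ge1$ |
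|---|---|---|---|---|---|
| $\mathcal B$ | 0.043 | 0.159 | 0.184 | 0.233 | 0.632 |

Shortening the packets by any fixed percentage below $r=1$ destroys more than 60% of the attainable benefit. The reason is that the agents cannot act on an almost complete message and must wait for the next packet.

## VI. CONCLUDING REMARKS

We have determined the large-population cost of coordinating identical stable agents, with comparable weights, over a noiseless broadcast of limited rate. The diagonal-plus-rank-one structure of [1], [2] remains asymptotically optimal among all causal strategies. Its communication demand, however, grows with the population. Under the hard constraint, each scalar average costs $\frac12\log_2\nu$ bits to first order, and no coding scheme lowers this price.

Several questions remain open. The results are asymptotic, and we give no rate of convergence in $\nu$. For $d\ge2$, the limit is characterized by the nonconvex constraints (5), and apart from the regime of Theorem 4.3 we have explicit bounds on it but no closed form. Noisy channels, variable-length packets, and weights of widely different magnitudes are not covered.
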